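# A Three-Valued Criterion for the Learnability of General Combinatory Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moreau has shown that $k$-valued general combinatory grammars have finite elasticity when their rules and their types are flat. This excludes type raising, and he asked whether flat types could be replaced by types of bounded order. We replace flatness of the rules by a test with three-valued truth tables, and flatness of the types by a bound on their order together with a condition called tameness. Finite elasticity then holds for structure languages, and for string languages under a further condition on the rules. The result contains Moreau's theorem. It also covers, from strings, combinatory categorial grammars with unrestricted type raising, coordination, and composition and substitution of all degrees, provided that the lexical types have bounded order and bounded arity at odd levels. Neither bound can be dropped.

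## 1 Introduction

A general combinatory grammar has two parts: a lexicon, which has to be learned, and a set of universal rules, which is given. Which rules allow the lexicon to be identified from positive examples, in the sense of Gold [6]?

Kanazawa [8] proved that $k$-valued AB grammars have finite elasticity, hence are learnable. Costa Florêncio [4] extended this to certain rule sets that can be reduced to the AB rules. Neither result restricts the types. Moreau [9] handled many other rules, composition among them, by requiring all argument types to be primitive. His theorem is our starting point: for every finite set of *flat* rules, the $k$-valued grammars with *flat* types have finite elasticity for structures, and also for strings if no rule is unary.

Both flatness conditions exclude constructions used in linguistics. A verb phrase modifier does not have a flat type. Type raising is unary, introduces a new variable, and moves its premise into an argument position. As noted in [9], it satisfies neither Moreau's criterion nor Costa Florêncio's, and it is treated there only by putting finitely many instances into the lexicon.

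We prove the following results.

- **A wider criterion (Theorem 1).** For rules that pass a three-valued test, the $k$-valued grammars with tame types of bounded order have finite elasticity for structures. The same holds for strings if the rule set is *steady*, which allows certain unary rules and certain infinite sets. Moreau's theorem is a special case (Corollary 1).
- **Types of any order (Theorem 2).** For finite sets of flat rules that never extract an argument, it suffices to bound the depth of the outermost arguments. For strings, we exclude unary rules here.
- **Steedman's rules (Corollary 2 and Theorem 3).** Theorem 1 applies from strings to all the usual combinatory rules together, type raising included, with a computable learner. Among the hereditary classes of types containing the flat ones, we determine exactly those that are learnable from strings for every set of these rules, over at least five words. Bounded order alone is not sufficient, even for flat rules and order 2.

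The passage from primitive arguments to arguments of bounded size, for rules of the flat kind, is not claimed as new. As we recall it, Moreau's thesis [10] treats such arguments, as well as rules that consume their arguments. Arity bounds were also used by Béchet and Foret [3] for non-associative Lambek grammars.

Like [9], we conclude through Shinohara's theorem [12]. The new step is the way types are bounded. It adapts the matrix proofs of the variable-sharing property of relevance logics [1, 2], and the table we use for Steedman's rules is Sobociński's [13].

## 2 General Combinatory Grammars

We use the framework of [8, 9]. Fix a finite vocabulary $\Sigma$ and a finite set $\mathcal S$ of operators. Each position of each operator is declared to be either *principal* or an *argument position*. *Types* are the $\mathcal S$-terms over a countably infinite set of primitive types. The sentence type $s$ is a fixed term without primitive types. An *atom* is a primitive type, a variable or a constant.

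**Definition 1 (Rules and steps).** A *rule* $R$ has the form $A_1,\dots,A_n\to A_0$, where $n\ge1$ and the $A_i$ are terms over variables. It is *unary* if $n=1$. We write $\|R\|$ for its number of operator occurrences. A *step* of $R$ is an instance $\sigma A_1,\dots,\sigma A_n\to\sigma A_0$, where $\sigma$ maps variables to types.

**Definition 2 (Grammars and languages).** Let $\mathcal R$ be a set of rules, possibly infinite. An $\mathcal R$-*grammar* $G$ is a finite set of lexical entries $w:t$, with $w\in\Sigma$ and $t$ a type. It is $k$-*valued* if each word has at most $k$ entries, and *rigid* if it is 1-valued.

A *derivation* is a finite ordered tree whose leaves are entries of $G$ and whose inner nodes are steps of rules in $\mathcal R$. It is *complete* if its root has type $s$. Its *structure* retains only the tree, the words and the rule names. Its *yield* is its sequence of words. The structures and yields of the complete derivations form the languages $SL(G)$ and $L(G)$.

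**Definition 3 (Depth, width, order).** The *depth* of an atom is $0$, and for $n\ge1$
$$\delta(f(t_1,\dots,t_n))=1+\max\{\delta(t_i)\mid i\text{ is principal}\},$$
with $\max\emptyset=0$. The *width* $\mathrm{wd}(t)$ is the greatest depth of a subterm of $t$. The *order* of $t$ is the greatest number of argument positions crossed by a path from its root.

A path in a type of order at most $r$ crosses at most $r$ argument positions and at most $r+1$ runs of principal positions, each of length at most $\mathrm{wd}(t)$. Hence bounds on order and width give a bound on size.

*Example 1 (Slash types).* In $X/Y$ and $Y\backslash X$, the position of $X$ is principal and $Y$ is the argument. We write $X|Y$ for either form, and associate to the left. Every slash type is uniquely of the form $q|Z_1|\cdots|Z_m$, with an atom $q$ called its *head*. Its depth is its arity $m$.

**Definition 4 (Flatness [9]).** A term is *flat* if its subterms in argument position are all variables or primitive types. A rule is *flat* if:

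- all its terms are flat;
- every variable of the conclusion occurs in a premise;
- a variable that is in argument position in no premise is not in argument position in the conclusion, and occurs there at least as often as in each premise.

## 3 Learnable Classes of $k$-valued Grammars

### 3.1 Gold's Model of Identification in the Limit

A class of languages is *learnable* if some function, given longer and longer initial segments of any enumeration of a nonempty language of the class, converges to a grammar for that language. As in [9], computability is not part of the definition. We say explicitly when we obtain it.

A class has *infinite elasticity* if there are objects $a_0,a_1,\dots$ and languages $L_1,L_2,\dots$ in the class with $a_0,\dots,a_{j-1}\in L_j$ and $a_j\notin L_j$ for all $j\geq 1$. Otherwise it has *finite elasticity*. We use three known results.

**Wright's theorem [16, 11].** A countable class with finite elasticity is learnable. The learner can be chosen computable if the class is given by a recursively enumerable set of grammars with uniformly decidable membership.

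**Limit points [6, 8].** A class is not learnable if it contains languages $L_1\subseteq L_2\subseteq\cdots$ and their union, and this union differs from every $L_N$.

**Shinohara's theorem [12].** Let $M$ be $SL$ or $L$, and let $E$ be a set of entries. Call $G$ *reduced* for a finite set $D$ if $D\subseteq M(G)$ and no proper subset of $G$ has this property. Suppose that, for all $D$ and $n$, the grammars $G\subseteq E$ that are reduced for $D$ and have at most $n$ entries define finitely many languages. Then $\{M(G)\mid G\subseteq E,\ \#G\le n\}$ has finite elasticity for every $n$.

A $k$-valued grammar has at most $k\cdot\#\Sigma$ entries. Moreover, if $G$ is reduced for $D$ and we choose a complete derivation for each element of $D$, then every entry of $G$ occurs in one of them. Our task is therefore to bound the types of a derivation in terms of its structure or its yield.

### 3.2 Valid Rules and Tame Types

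We use the values $-1<0<1$. Informally, a type has value $0$ if it contains nothing deep, $1$ if it supplies something deep, and $-1$ if it asks for something deep. The test on rules says that what is supplied cannot disappear unless it is asked for.

**Definition 5 (Table system).** A *table system* consists of a sign $\varepsilon\in\{-1,1\}$ and, for each operator $f$ of arity $n$, a map $\hat f:\{-1,0,1\}^n\to\{-1,0,1\}$ such that:

- **(T1)** $\hat f(x_1,\dots,x_n)=0$ if and only if all $x_i$ are $0$;
- **(T2)** $\hat f(x_1,\dots,x_n)\ge0$ if all $x_i\ge0$ and $x_i=0$ at every argument position.

**Definition 6 (Valid rule).** A tuple of values $(x_1,\dots,x_n;x_0)$ is *correct* if $x_i=-1$ for some $i\ge1$, or if $x_0\ge\max(x_1,\dots,x_n)$. A rule $A_1,\dots,A_n\to A_0$ is *valid* if, for every assignment of values to its variables, the tables give a correct tuple of values to $(A_1,\dots,A_n;A_0)$.

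There are finitely many table systems over $\mathcal S$. So one can decide whether some system makes all rules of a given finite set valid. Until the end of Section 3.3 we fix a table system.

**Definition 7 (Thresholds and tame types).** Let $\theta\ge1$ be an integer. Put $\mathrm{val}_\theta(p)=0$ for primitive $p$. For $t=f(t_1,\dots,t_n)$, let $x=\hat f(\mathrm{val}_\theta(t_1),\dots,\mathrm{val}_\theta(t_n))$ and put
$$\mathrm{val}_\theta(t)=\begin{cases}x&\text{if }\delta(t)\ne\theta,\\ 1&\text{if }\delta(t)=\theta\text{ and }x\ge0,\\ \varepsilon&\text{if }\delta(t)=\theta\text{ and }x=-1.\end{cases}$$
A type $t$ is $d$-*tame* if $\mathrm{val}_\theta(t)\ge0$ for all $\theta>d$.

**Proposition 1.**

1. *$\mathrm{val}_\theta(t)=0$ if and only if $\mathrm{wd}(t)<\theta$.*
2. *If all subterms of $t$ in argument position have width less than $\theta$, then $\mathrm{val}_\theta(t)\ge0$.*

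*Proof.* By (T1) and induction, $\mathrm{val}_\theta(t)=0$ exactly when no subterm has depth $\theta$. A term of depth $m\ge2$ has a subterm of depth $m-1$, so this is equivalent to $\mathrm{wd}(t)<\theta$.

For the second claim, use induction on $t$. The immediate subterms in argument position have value $0$ by the first claim, and the others have nonnegative values. Now apply (T2). ∎

Thus tameness is decidable. For every table system, flat types are $0$-tame and have order at most $1$. More generally, types whose arguments have size at most $d$ are $d$-tame and have order at most $d$.

**Definition 8 (Defects and steady sets).** An integer $\theta\ge1$ is a *defect* of a step $t_1,\dots,t_n\to t_0$ if the tuple $(\mathrm{val}_\theta(t_1),\dots,\mathrm{val}_\theta(t_n);\mathrm{val}_\theta(t_0))$ is not correct. A set $\mathcal R$ is *steady* if:

- no step of a unary rule of $\mathcal R$ has a defect;
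- for all $n$ and $\theta$, only finitely many rules of $\mathcal R$ with $n$ premises have a step with defect $\theta$.

In particular, every finite set without unary rules is steady.

### 3.3 Bounding the Width of Derivations

The idea is that a step of a valid rule has few defects, whereas a single threshold that is not a defect bounds the whole derivation.

**Proposition 2.** *Consider the step of a valid rule $R$ given by $\sigma$. Each of its defects equals $\delta(\sigma P)$ for some non-variable subterm $P$ of $R$. In particular it has at most $\|R\|$ defects.*

*Proof.* Suppose that $\theta$ is none of these numbers. Assign to each variable $X$ the value $\mathrm{val}_\theta(\sigma X)$. At every non-variable subterm of $R$, the first case of Definition 7 applies. By induction, $\mathrm{val}_\theta(\sigma P)$ is therefore the value that the tables give to $P$, for every subterm $P$ of $R$. Since $R$ is valid, $\theta$ is not a defect. ∎

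**Proposition 3.** *Consider a complete derivation with $d$-tame leaves, where $d\ge\mathrm{wd}(s)$. If $\theta>d$ is a defect of none of its steps, then all its types have width less than $\theta$.*

*Proof.* The leaves have nonnegative values under $\mathrm{val}_\theta$. By induction from the leaves, every node has a nonnegative value, at least as large as the values of its children. The root has value $0$ by Proposition 1. So all nodes have value $0$, and Proposition 1 applies again. ∎

**Proposition 4.** *Let $\mathcal R$ be a set of valid rules and let $d\ge\mathrm{wd}(s)$. Consider a complete derivation with $d$-tame leaves.*

1. *Its types have width at most $d+N$, where $N$ is the sum of $\|R\|$ over the rule occurrences of its structure.*
2. *If $\mathcal R$ is steady, their width is bounded in terms of $\mathcal R$, $d$ and the length $\ell$ of the yield.*

*Proof.* By Proposition 2, one of $d+1,\dots,d+N+1$ is a defect of no step. Proposition 3 gives the first claim.

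For the second, observe that there are at most $\ell-1$ non-unary steps, each with at most $\ell$ premises. Only these steps can have defects. By steadiness, there is a number $c(\theta)$ that bounds $\|R\|$ for all rules with at most $\ell$ premises that have a step with a defect at most $\theta$. Define
$$\theta_0=d+1,\qquad\theta_{j+1}=\theta_j+(\ell-1)\,c(\theta_j)+1.\tag{1}$$

Suppose that every integer in $[\theta_0,\theta_{\ell-1}]$ is a defect of some step. Let $P_j$ be the set of steps of the derivation having a defect at most $\theta_j$. Then $P_0\neq\emptyset$. For $j<\ell-1$, the steps of $P_j$ have at most $(\ell-1)c(\theta_j)$ defects altogether. So some integer in $(\theta_j,\theta_{j+1}]$ is a defect of a step outside $P_j$, and $P_j\subsetneq P_{j+1}$. Hence $P_{\ell-1}$ has at least $\ell$ elements, which is impossible.

By Proposition 3, all widths are less than $\theta_{\ell-1}$. ∎

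**Theorem 1.** *Let $\mathcal R$ be a set of rules valid for a table system, and let $k,d,r\ge0$. Consider the $k$-valued $\mathcal R$-grammars whose lexical types are $d$-tame and have order at most $r$.*

1. *Their structure languages have finite elasticity, and so are learnable.*
2. *If $\mathcal R$ is steady, the same holds for their string languages.*

*Proof.* Increasing $d$ enlarges the class, so assume $d\ge\mathrm{wd}(s)$. Let $E$ be the set of entries with $d$-tame types of order at most $r$. Let $G\subseteq E$ be reduced for $D$, with $\#G\le n$. Proposition 4 bounds the width of its types independently of $G$. Their order is at most $r$, so their size is bounded too. There are thus finitely many such grammars up to renaming of primitive types, which preserves languages. Shinohara's theorem concludes the proof. ∎

*Remark.* No restriction is placed on derived types. For finite $\mathcal R$, membership in $SL(G)$ is decidable: choose entries for the leaves and solve the resulting unification problem, treating primitive types as constants. The learner from structures is then computable. So is the learner from strings if $\mathcal R$ is finite and has no unary rule, since a string then has finitely many structures.

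### 3.4 Types of Unbounded Order

The bound on the order can be removed for rules that do not look inside arguments. An *outer argument* of a type is a subterm in argument position that lies inside no other such subterm. Let $\mathrm{Arg}(G)$ be the set of outer arguments of the lexical types of $G$.

**Definition 9 (Opaque rules).** In a flat term, an occurrence of a variable is *principal* if it is not in argument position. A flat rule is *opaque* if each variable with a principal occurrence in the conclusion has one in a premise.

A set of rules has *bounded loss* if for every $d$ there is a $c$ with the following property: in each step whose premises have only outer arguments of depth at most $d$, every premise $t_i$ satisfies $\delta(t_i)\le\delta(t_0)+c$.

Every finite set of flat rules has bounded loss. Indeed, a variable $X$ either is in argument position in a premise, so that $\delta(\sigma X)\le d$, or has a principal occurrence in the conclusion, so that $\delta(\sigma X)\le\delta(t_0)$. Hence $\delta(\sigma A_i)\le\delta(A_i)+d+\delta(t_0)$.

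**Theorem 2.** *Let $\mathcal R$ be a set of opaque flat rules with bounded loss, and let $k,d\ge0$. The structure languages of the $k$-valued $\mathcal R$-grammars whose outer arguments have depth at most $d$ have finite elasticity. If no rule is unary, so do their string languages.*

*Proof.* We first check that all outer arguments of types in a derivation belong to $\mathrm{Arg}(G)$, a fact familiar for composition rules [15]. An outer argument of a conclusion $\sigma A_0$ is of one of two kinds. It may be $\sigma X$, with $X$ in argument position in $A_0$, hence also in a premise by flatness. Or it is an outer argument of $\sigma X$, where $X$ has a principal occurrence in $A_0$, hence also in a premise by opacity. In both cases it is an outer argument of a premise.

Let $G$ have at most $n$ entries and outer arguments of depth at most $d$, and let it be reduced for $D$. The derivations of elements of $D$ have height at most some $H$ depending only on $D$. For strings, this uses the absence of unary rules. By bounded loss, the lexical types have depth at most $b=\delta(s)+Hc$. Therefore the set $K$ consisting of $\mathrm{Arg}(G)$ and the subterms of $s$ has cardinality bounded independently of $G$.

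Choose distinct primitive types $p_t$, indexed by types and not occurring in $G$. Define a map $g$ that fixes atoms by $g(f(t_1,\dots,t_m))=f(t'_1,\dots,t'_m)$, where
$$t'_i=\begin{cases}p_{t_i}&\text{if $i$ is an argument position and }t_i\notin K,\\ g(t_i)&\text{otherwise.}\end{cases}$$
Then $g(s)=s$. In a step of a derivation of $G$, variables in argument position take their values in $K$, so $g(\sigma A_i)=(g\circ\sigma)A_i$. Thus $g$ maps complete derivations of $G$ to complete derivations of $g(G)$ with the same structure. Conversely, the substitution $p_t\mapsto t$ maps $g(G)$ to $G$ and preserves steps. So $G$ and $g(G)$ have the same languages.

The map $g$ preserves depth, and only arguments in $K$ are retained. Hence the types of $g(G)$ have width at most $\max(b,d,\mathrm{wd}(s))$. The retained arguments along a path come from distinct elements of $K$, so the order is at most $\#K+1$. There are therefore finitely many grammars $g(G)$ up to renaming, and Shinohara's theorem applies. ∎

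## 4 Application to Some Classes of $\mathcal R$-grammars

### 4.1 Flat Grammars and Extensions

Say that a variable is *hidden* in a term if it occurs within a subterm in argument position.

**Corollary 1.** *Let $\mathcal R$ be a finite set of rules, each satisfying:*

- *(a) every variable of the conclusion occurs in a premise;*
- *(b) every variable that is hidden in no premise occurs in the conclusion and is not hidden there.*

*For all $k$ and $d$, the structure languages of the $k$-valued grammars whose arguments have size at most $d$ have finite elasticity. So do their string languages, if all unary rules are flat and all their steps $t_1\to t_0$ satisfy $\delta(t_1)\le\delta(t_0)$.*

*Proof.* Take $\varepsilon=-1$. Let $\hat f$ return $-1$ if some input is $-1$ or some input in argument position is $1$, and the maximum of its inputs otherwise. Conditions (T1) and (T2) hold. A term then has value $-1$ if it contains a variable of value $-1$ or a hidden variable of value $1$. Otherwise its value is the maximum of the values of its variables.

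Suppose that no premise of a rule has value $-1$. By (a), all variables have nonnegative values. A variable of value $1$ is hidden in no premise, so by (b) it occurs in the conclusion and is not hidden there. The conclusion thus takes the maximum value of all variables, and the rule is valid.

It remains to show that a unary step $t_1\to t_0$ as in the statement has no defect. By Proposition 1 and the choice of tables, $\mathrm{val}_\theta(t)=-1$ exactly when some subterm of $t$ in argument position has width at least $\theta$. By flatness, each subterm in argument position in $t_0$ is also in argument position in $t_1$. So $\mathrm{val}_\theta(t_1)\ge0$ implies $\mathrm{val}_\theta(t_0)\ge0$. If $\mathrm{val}_\theta(t_1)=1$, then $t_1$ has a subterm of depth at least $\theta$ outside its arguments. Hence $\delta(t_0)\ge\delta(t_1)\ge\theta$, and $\mathrm{val}_\theta(t_0)=1$. Theorem 1 now applies. ∎

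Flat rules satisfy (a) and (b), so this contains Corollaries 2 and 3 of [9]. The rules for iterated types and for link grammars given in [9] are also opaque, so Theorem 2 applies to them.

### 4.2 Steedman's Combinatory Categorial Grammars

From now on, the operators are the two slashes and the constants $s$ and $\mathit{conj}$. Let $\mathcal C$ be the following infinite set of rules (see [14]). Each slash written $|$ may have either direction, the same at all occurrences of a given $Z_i$.

| Rule | Forward form |
|---|---|
| Composition of degree $m\ge0$ | $X/Y,\ \ Y\vert Z_1\vert\cdots\vert Z_m\ \to\ X\vert Z_1\vert\cdots\vert Z_m$ |
| Substitution of degree $m\ge1$ | $(X/Y)\vert Z_1,\ \ Y\vert Z_1\vert\cdots\vert Z_m\ \to\ X\vert Z_1\vert\cdots\vert Z_m$ |
| Coordination | $X,\ \mathit{conj},\ X\ \to\ X$ |
| Type raising | $A\ \to\ B/(A\backslash B)$ |

The set $\mathcal C$ also contains the backward forms. For composition and substitution, these replace $X/Y$ by $Y\backslash X$ and exchange the premises. Backward type raising is $A\to(B/A)\backslash B$. Application is composition of degree $0$.

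Take $\varepsilon=1$. If $X$ and $Y$ have values $x$ and $y$, give $X|Y$ the value $y\Rightarrow x$ of Sobociński's table, which satisfies (T1) and (T2):

| $y\Rightarrow x$ | $x=-1$ | $x=0$ | $x=1$ |
|---|---|---|---|
| $y=-1$ | $1$ | $1$ | $1$ |
| $y=0$ | $-1$ | $0$ | $1$ |
| $y=1$ | $-1$ | $-1$ | $1$ |

**Proposition 5.** *For this table system, the rules of $\mathcal C$ are valid and $\mathcal C$ is steady.*

*Proof.* Let $x\circ y$ be $-1$ if $x$ or $y$ is $-1$, and $\max(x,y)$ otherwise. This operation is associative, commutative, idempotent and monotone, with unit $0$. A tuple is correct exactly when $x_1\circ\cdots\circ x_n\le x_0$. The three rows of the table show that
$$z\circ y\le x\iff z\le(y\Rightarrow x).$$

Denote the values of variables by lower-case letters, and put $z=z_1\circ\cdots\circ z_m$. In composition or substitution, let $\alpha$ be the value of the premise containing $X$, and $\beta$ that of the other premise. Then $\beta\circ z\le y$. For composition, $\alpha\circ y\le x$. For substitution, $\alpha\circ z_1\circ y\le x$ and $z=z_1\circ z$. In both cases $\alpha\circ\beta\circ z\le x$, which says that $\alpha\circ\beta$ is at most the value of the conclusion. Coordination is valid because $x\circ0\circ x=x$. Type raising is valid because $a\circ(a\Rightarrow b)\le b$.

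Since $\varepsilon=1$ and $(y\Rightarrow1)=1$, every type of depth at least $\theta$ has value $1$ under $\mathrm{val}_\theta$. Hence a defect of a step exceeds the depth of its conclusion. In particular, a composition or substitution rule with defect $\theta$ has degree less than $\theta$, and there are finitely many of these.

In a type raising step, the instances of both non-variable subterms of the rule have depth $\delta(\sigma B)+1$. By Proposition 2 this is the only possible defect. But it is the depth of the conclusion, so there is no defect. ∎

A string may have infinitely many structures, so a computable learner needs one more argument.

**Proposition 6.** *If $\mathcal R\subseteq\mathcal C$ is decidable, then membership in $L(G)$ is decidable, uniformly in the $\mathcal R$-grammar $G$.*

*Proof.* Let $d$ be the greatest width of a lexical type, so that all lexical types are $d$-tame. Consider a string of length $\ell$ in $L(G)$. A rule of degree $m$ satisfies $\|R\|\le2m+2$, so we may take $c(\theta)=2\theta$ in (1). All types in a complete derivation of the string then have width less than $W=(d+1)(2\ell)^{\ell-1}$. In particular all degrees used are less than $W$.

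Choose such a derivation with the fewest type raising steps. *Mark* all subterms of lexical types and, for each non-unary step, the instances of the non-variable subterms of its rule. At most $J=|G|+2W(\ell-1)$ types are marked, where $|G|$ is the total size of the lexical types.

We claim that the conclusion $u$ of each raising step is marked. Suppose not, and by symmetry let $u=B/(A\backslash B)$, where $A$ and $B$ are now types. Define $h$ by $h(u)=A$, letting $h$ fix atoms and commute with the main operator of every type other than $u$. Then $h$ fixes $s$, the lexical types and the proper subterms of $u$. As $u$ is unmarked, $h$ maps each non-unary step to a step of the same rule.

The same holds for a raising step, unless $u$ is the instance of one of the two non-variable subterms of its rule. There are two such cases.

- The conclusion is $u$. The step is then $A\to u$, and both sides are mapped to $A$.
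- The argument under the main slash of the conclusion is $u$. The step is then the backward raising $A\backslash B\to u\backslash B$, and both sides are mapped to $A\backslash B$.

Apply $h$ and delete the steps of these two kinds. We obtain a complete derivation of the same string with fewer raising steps. This proves the claim.

Sizes increase along consecutive raising steps, so at most $J$ of them occur in a row. Only finitely many structures with the given yield respect the bounds $W$ and $J$, and each can be tested by unification. ∎

**Definition 10 (Levels).** A type is its own *component of level* $0$. If $q|Z_1|\cdots|Z_m$ is a component of level $j$, then the $Z_i$ are components of level $j+1$.

The order of a type is the greatest level of its components.

**Corollary 2.** *Let $\mathcal R\subseteq\mathcal C$ and $k,d,r\ge0$. The structure languages and the string languages of $k$-valued $\mathcal R$-grammars have finite elasticity under either of the following restrictions.*

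1. *Lexical types have order at most $r$, and their components of odd level have arity at most $d$.*
2. *$\mathcal R$ contains no type raising, and the components of level $1$ of lexical types have arity at most $d$.*

*If $\mathcal R$ is decidable, in particular if $\mathcal R=\mathcal C$ in the first case, the learners can be chosen computable.*

*Proof.* In the first case, let $\theta>d$. We show by induction that, under $\mathrm{val}_\theta$, components of even level have value at least $0$ and components of odd level have value at most $0$. Heads have value $0$. At an even level, $y\le0\le x$ implies $(y\Rightarrow x)\ge0$, and reaching depth $\theta$ gives the value $1$. At an odd level, depth $\theta$ is not reached, and $x\le0\le y$ implies $(y\Rightarrow x)\le0$. So lexical types are $d$-tame, and Theorem 1 applies by Proposition 5.

In the second case, the rules are flat, opaque and not unary. They have bounded loss with $c=d+1$: in composition and substitution, the premise containing $X$ has depth at most $\delta(t_0)+1$, and the other has depth $\delta(\sigma Y)+m\le d+\delta(t_0)$. Coordination causes no loss. Theorem 2 applies.

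Both restrictions on types are decidable. Membership is decidable by unification for structures and by Proposition 6 for strings. Wright's theorem gives computable learners. ∎

### 4.3 Necessity of the Restrictions

Call a class of slash types *hereditary* if it is closed under deleting an argument of a component, changing the direction of a slash, and replacing an occurrence of an atom by another atom.

**Theorem 3.** *Let $\#\Sigma\ge5$ and $k\ge1$. Let $\mathcal T$ be a hereditary class containing the flat types, and consider the $k$-valued grammars with lexical types in $\mathcal T$.*

1. *They are learnable from strings for every $\mathcal R\subseteq\mathcal C$ if and only if the order and the arities at odd levels are bounded on $\mathcal T$.*
2. *They are learnable from strings for every $\mathcal R\subseteq\mathcal C$ without type raising if and only if the arities at level $1$ are bounded on $\mathcal T$.*

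*Proof.* Sufficiency is Corollary 2. For necessity we construct limit points from rigid grammars. Let $\mathcal R$ consist of forward type raising and the forward compositions of degrees $0$, $1$ and $2$ in which all slashes are $/$. Write ${\uparrow_e}X$ for $e/(X\backslash e)$.

These rules are derivable in the product-free Lambek calculus. To obtain upper bounds on languages, we use the standard normal form of its proofs [7]. In a sequent, a word stands for its lexical type.

- **(L1)** If $\Gamma\vdash X/Y$, then $\Gamma,Y\vdash X$.
- **(L2)** If $\Gamma\vdash q$ with $q$ atomic, then $\Gamma$ contains a type $q|Z_1|\cdots|Z_m$, and the rest of $\Gamma$ splits into consecutive factors $\Gamma_i\vdash Z_i$. Each factor lies on the side prescribed by its slash. On each side, factors with larger indices are closer to this type.

*Unbounded order.* By heredity, $\mathcal T$ contains every type of width at most $1$. We alternate two modifiers, an idea used by Foret and Le Nir [5] for Lambek grammars. Let $(e_i,w_i)$ be $(p,\mathsf a)$ for odd $i$ and $(q,\mathsf b)$ for even $i$. Put $X_0=o$ and $X_i={\uparrow_{e_i}}X_{i-1}$, where $p,q,o$ are distinct primitive types. Let
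$$G_N=\{\mathsf u:s/X_N,\quad\mathsf a:p/p,\quad\mathsf b:q/q,\quad\mathsf c:o\}.$$
We claim that $L(G_N)=\mathsf u\,w_N^*\cdots w_1^*\,\mathsf c$.

To derive these strings, start from $\mathsf c$. For $i=1,\dots,N$, raise $X_{i-1}$ to $X_i$ and compose with copies of $w_i$. Finally apply $\mathsf u$.

Conversely, by (L2) a sentence has the form $\mathsf u\gamma$ with $\gamma\vdash X_N$. If $\gamma\vdash X_i$ with $i\geq1$, then $\gamma,X_{i-1}\backslash e_i\vdash e_i$. The type selected by (L2) is either an initial $e_i/e_i$ or the final hypothesis. By induction on the length, $\gamma=w_i^j\gamma'$ with $\gamma'\vdash X_{i-1}$. Lastly, $\gamma\vdash o$ forces $\gamma=\mathsf c$. This proves the claim.

These languages increase, and each is a proper subset of their union $\mathsf u\{\mathsf a,\mathsf b\}^*\mathsf c$. By application and (L2), this union is the language of the flat grammar $\{\mathsf u:s/p,\ \mathsf a:p/p,\ \mathsf b:p/p,\ \mathsf c:p\}$. We have a limit point.

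*Unbounded arity at a fixed level $2m+1$.* Write $q/p^N$ for $q/p/\cdots/p$ with $N$ arguments. Let $p'$ be another primitive type, and put $Y_N=(q/p^N)/p'$. By heredity, $\mathcal T$ contains $s/({\uparrow_o^m}Y_N)$ for every $N$. Let
$$H_N=\{\mathsf u:s/({\uparrow_o^m}Y_N),\quad\mathsf v:q/p^{N+1},\quad\mathsf a:p,\quad\mathsf c:p/p',\quad\mathsf b:(p'/p)/p'\}.$$
We claim that $L(H_N)=\{\mathsf{uv}\mathsf a^i\mathsf c\mathsf b^i\mid0\le i\le N\}$.

For $i\le N$, application gives $\mathsf v\mathsf a^i$ the type $q/p^{N+1-i}$. Composition with $\mathsf c$ gives $Y_{N-i}$. Each composition of degree $2$ with $\mathsf b$ turns $Y_j$ into $Y_{j+1}$. On reaching $Y_N$, raise $m$ times and apply $\mathsf u$.

Conversely, a sentence has the form $\mathsf u\gamma$ with $\gamma\vdash{\uparrow_o^m}Y_N$. No lexical type has head $o$, so $m$ uses of (L1) and (L2) give $\gamma\vdash Y_N$. Hence $\gamma\,\bar p'\,\bar p^N\vdash q$, where bars denote hypotheses. By (L2), this sequence is generated from $q$ by the context-free productions
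$$q\to\mathsf v\,p^{N+1},\qquad p\to\mathsf a\mid\mathsf c\,p'\mid\bar p,\qquad p'\to\mathsf b\,p'\,p\mid\bar p'.$$
Every generated sequence has as many occurrences of $\mathsf c$ as of $\bar p'$, so here there is exactly one $\mathsf c$. Thus $\gamma=\mathsf v\mathsf a^i\mathsf c\mathsf b^j$ with $i\le N$, and $\bar p'$ is followed by $N-i+j$ symbols. This forces $i=j$ and proves the claim.

By application and (L2), the union of these languages is the language of the flat grammar
$$\{\mathsf u:s/q,\quad\mathsf v:q/p,\quad\mathsf a:(p/p')/p,\quad\mathsf c:p,\quad\mathsf b:p'\}.$$
We again have a limit point.

If the condition of part 1 fails, then either the order is unbounded, or there are finitely many levels and some fixed odd level has unbounded arity. Both cases have been treated. For part 2, use the second construction with $m=0$, which needs no type raising. ∎

*Remark.* For $m=0$, the grammars $H_N$ have order $2$ and use three flat rules. So the flat types of Moreau's theorem cannot simply be replaced by types of bounded order, which answers the question in the conclusion of [9]. Theorems 1 and 2 give replacements that do work.

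We turn to the conditions on rules. Steadiness cannot be omitted from Theorem 1. The unary rule $(X/Y)/Y\to X/Y$ is valid for Sobociński's table. With this rule and forward application, the flat grammars $\{\mathsf v:s/p^N,\ \mathsf a:p\}$, for $N\ge1$, generate the languages $\{\mathsf v\mathsf a^i\mid1\le i\le N\}$, which have infinite elasticity.

Finally, when forward application is valid, no further rule can be added to the valid ones.

**Proposition 7.** *Let $\#\Sigma\ge3$. Fix a table system for which forward application is valid, and let $R$ be a rule that is not valid. There is a finite set $\mathcal R$ of valid rules such that the structure languages of rigid $(\mathcal R\cup\{R\})$-grammars with flat types have infinite elasticity.*

*Proof.* Let $R$ be $A_1,\dots,A_n\to A_0$. Choose an assignment giving an incorrect tuple $(x_1,\dots,x_n;x_0)$. Then $x_1,\dots,x_n\ge0$, and either $x_0=-1$, or $x_0=0$ and some $x_i$ is $1$.

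Validity of application forces $s/X$ to have value $-1$ when $X$ has value $1$. Replace the variables of value $1$, $0$ and $-1$ by $X$, $s$ and $s/X$ respectively, and let $B_i$ be the term obtained from $A_i$. It has value $x_i$ when $X$ has value $1$, and value $0$ when $X$ has value $0$. By (T1), it has no variable if $x_i=0$. The following rules are therefore valid:

- for $i\ge1$, the rule $R_i$, which is $X\to B_i$ if $x_i=1$, and $s\to B_i$ if $x_i=0$;
- the rule $R_0$, which is $B_0,X\to s$ if $x_0=-1$, and $B_0\to s$ if $x_0=0$.

Let $\mathcal R$ consist of these rules and forward application. Put $G_N=\{\mathsf v:p/p^N,\ \mathsf a:p,\ \mathsf c:s\}$. Let $U_j$ be the structure that applies $\mathsf v$ successively to $j$ copies of $\mathsf a$. It has a type in $G_N$ exactly when $j\le N$.

Form a structure $T_j$ by applying $R_1,\dots,R_n$, then $R$ to their results, and then $R_0$. In the added rules, each premise written $X$ above is supplied by $U_j$, and each premise written $s$ by $\mathsf c$. At least one copy of $U_j$ occurs. Hence $T_j\in SL(G_N)$ if and only if $j\le N$, which gives infinite elasticity. ∎

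## 5 Conclusion

Flatness makes it possible to compare the sizes of types at each step of a derivation. Three-valued validity gives a bound on the whole derivation without such a comparison. This is why it accommodates new variables, complex arguments and, for steady rule sets, arbitrarily many unary steps. For Steedman's rules it gives learnability from strings with unrestricted type raising, under bounds on lexical types that are necessary in the sense of Theorem 3.

Our results do not contain those of Kanazawa and Costa Florêncio, which allow arbitrary types for particular rules, and we make no claim about efficiency. It also remains to understand valid unary rules that have defects. For Geach's rule $A/B\to(A/C)/(B/C)$, for instance, Theorem 1 gives learnability from structures but does not settle the case of strings.
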